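\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{frontmatter}

\title{Singular Controls of Stochastic Recursive Systems: A Short Route to
the Hamilton-Jacobi-Bellman Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of L.~Zhang's characterization of the value function
of a singular control problem with recursive cost, and we correct its
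continuity assertion. The coefficients are continuous in time and Lipschitz
in the other variables. The singular control has constant directions and
constant positive prices. We prove the dynamic programming principle whenever
the value function is finite, and the viscosity property whenever it is also
continuous. If the terminal cost and the generator at $(y,z)=(0,0)$ are
bounded below, we prove continuity before the terminal time and uniqueness of
bounded continuous viscosity solutions. If they are bounded, the value
function, with its terminal value face-lifted, is that unique solution.
Examples show that continuity can fail without the face-lift or without the
lower bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In a singular control problem the controller may displace the state
instantaneously, at a cost proportional to the displacement. The subject goes
back to Bather and Chernoff \cite{BC}, and was developed by Bene\v{s}, Shepp
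and Witsenhausen \cite{BSW} and by Karatzas and Shreve \cite{KS}. Dynamic
programming leads to a Hamilton-Jacobi-Bellman (H-J-B) inequality with a
gradient constraint; see Fleming and Soner \cite[Chapter VIII]{FS} and
Haussmann and Suo \cite{HS}. Peng \cite{P92,P97} proved the dynamic
programming principle (DPP) for regular controls when the cost is recursive,
that is, given by a backward stochastic differential equation (BSDE). Wang
\cite{W} treated a linear singular problem with such a cost.

Zhang \cite{Z} considered the general system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\mathrm{d}X_s&=b(s,X_s,v_s)\dd s+\sigma(s,X_s,v_s)\dd W_s+G\dd\xi_s,\\
\mathrm{d}Y_s&=-f(s,X_s,Y_s,Z_s,v_s)\dd s+Z_s\dd W_s-K\dd\xi_s,\\
X_t&=x,\qquad Y_T=\Phi(X_T),
\end{aligned}
\right.
\end{equation}
where $v$ takes values in a compact set $U$ and $\xi$ is nondecreasing. Let
$u(t,x)$ be the essential infimum of $Y_t$. The main result of \cite{Z}
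states that $u$ obeys the DPP (Lemma 9 there), that $u$ is a continuous
viscosity solution of
\begin{equation}\label{hjb}
\min\Big\{\partial_tw+H(t,x,w,Dw,D^2w),\ \min_{i}\,(Dw\,G+K)^i\Big\}=0
\end{equation}
with terminal value $\Phi$ (Theorem 20), and that for bounded coefficients
there is at most one bounded continuous solution (Theorem 21). Here
\[
H(t,x,r,p,P)=\min_{v\in U}\Big\{\tfrac12\Tr(\sigma\sigma^\top P)+pb
+f(t,x,r,p\sigma,v)\Big\},
\]
with $b$ and $\sigma$ evaluated at $(t,x,v)$.

The continuity assertion is false as printed. Under its hypotheses $u$ may
equal $-\infty$, and even for bounded coefficients $u$ may jump at time $T$
(Section \ref{s:ex}). As in other problems with gradient constraints
\cite{BCS,BCH}, the appropriate terminal value is the \emph{face-lift}
\[
\hat\Phi(x)=\inf_{h\in\R^m_+}\{\Phi(x+Gh)+Kh\}.
\]
Under the standing Lipschitz assumptions of \cite{Z}, we prove the DPP
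whenever $u$ is finite, and the viscosity property whenever $u$ is also
continuous before time $T$. This covers every case in which the conclusion of
\cite[Theorem 20]{Z} is true. If $\Phi$ and $f(t,x,0,0,v)$ are bounded below,
we prove that $u$ is finite and continuous before time $T$ and tends to
$\hat\Phi$ at $T$. Under the same condition we prove uniqueness of bounded
continuous solutions, which contains \cite[Theorem 21]{Z}.

The only earlier treatment of this characterization known to us is \cite{Z}.
It uses It\^o's formula with jumps, the inaction region, an optimal control
(whose existence is left open), a measurable selection, and a chain of
auxiliary BSDEs compared up to order $\delta^{3/2}$. We need none of these.
Nor do we use Peng's theorem for regular controls or a sequence of penalized
equations. Besides standard facts on Lipschitz SDEs and BSDEs, we quote only
the Crandall--Ishii lemma. The proof combines three devices, each of which has
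precedents.

First, we remove the jumps at the outset by restricting to controls
$\mathrm{d}\xi=\eta\dd s$. This reduction is classical. See Elie, Moreau and
Possama\"{\i} \cite[Proposition 2.4]{EMP} and Bouchard, Cheridito and Hu
\cite[Proposition 2.3]{BCH}, who proceed by penalization and treat
non-recursive costs with no regular control in $\sigma$. The finite partitions
that we use here and in the DPP follow Peng \cite{P97}.

Second, the linearization of El Karoui, Peng and Quenez \cite{EPQ} gives one
identity for $Y_t-\varphi(t,x)$. Different choices of $\varphi$ yield the
bounds on $u$, its continuity, its terminal value and both viscosity
inequalities. For the supersolution inequality we combine it with the usual
exit time argument for unbounded controls \cite[Chapter 4]{Pham}.

Third, uniqueness requires a subsolution that satisfies the gradient
constraint strictly. One normally multiplies by $1-\eps$ or takes a convex
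combination, as in \cite{Z} and in Hynd and Mawi \cite{HM}. For a general
Lipschitz $f$ this leaves an error of order $\eps|Dw\,\sigma|$, which need not
be bounded. We use $w+\eps e^{-w}$, whose second derivative absorbs the
error. Li, Nguyen and Wang \cite[Lemma 3.5]{LNW} use a perturbation of this
form for other degenerate elliptic equations, and related changes of unknown
appear in Kobylanski \cite{Kob}.

Section \ref{s:form} states the assumptions and the quoted results. Section
\ref{s:dpp} proves the DPP, existence and uniqueness. Section \ref{s:ex} gives
the counterexamples, and the Appendix proves a routine stability estimate.

\section{Formulation of the Problem}\label{s:form}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration
$(\F_s)$, and let $(\F^t_s)_{s\ge t}$ be the augmented filtration of
$W_\cdot-W_t$. Fix $T>0$ and a nonempty compact set $U\subset\R^k$. A control
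is a pair $c=(v,\xi)$. The process $v$ is progressively measurable and
$U$-valued. The process $\xi$ is adapted, $\R^m_+$-valued, nondecreasing and
left-continuous, with $\xi_0=0$ and $\E|\xi_T|^2<\infty$. The set of controls
is $\mathcal U$. In \eqref{sys}, $\int_t^s\mathrm{d}\xi$ means $\xi_s-\xi_t$.
Gradients are row vectors, inequalities between vectors are componentwise,
and the value of $C$ may change between occurrences.

The following assumptions hold throughout.
\begin{description}
\item[(A1)] The functions $b$ and $\sigma$ on $[0,T]\times\R^n\times U$, with
values in $\R^n$ and $\R^{n\times d}$, are continuous, and Lipschitz in
$(x,v)$ uniformly in $t$.
\item[(A2)] The real function $f(t,x,y,z,v)$ is continuous, and Lipschitz in
$(x,y,z,v)$ with a constant $C_0$ independent of $t$. The function
$\Phi:\R^n\to\R$ is Lipschitz.
\item[(A3)] $G\in\R^{n\times m}$ and $K\in\R^{1\times m}$ are constant, and
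$K^i>0$ for every $i$.
\end{description}
The next assumption is used only where it is named.
\begin{description}
\item[(B)] $\Phi$ and $f_0(t,x,v):=f(t,x,0,0,v)$ are bounded below.
\end{description}

\begin{remark}
Our (A1)--(A3) follow from the assumptions of the same names in \cite{Z}.
Assumption (A4) there makes $b,\sigma,f,\Phi$ bounded, so it implies (B). We
do not need (A5) of \cite{Z}.
\end{remark}

For $c\in\mathcal U$ and an initial state $\zeta\in L^2(\F_t)$, system
\eqref{sys} has a unique square-integrable solution (see the Appendix). Put
\[
J(t,\zeta;c)=Y_t,\qquad u(t,x)=\essinf_{c\in\mathcal U}J(t,x;c).
\]
In particular $u(T,\cdot)=\Phi$. For two controls $c,c'$ write $\Delta v=v-v'$
and $\Delta\xi_s=(\xi_s-\xi_t)-(\xi'_s-\xi'_t)$. The Appendix gives a constant
$L$, independent of $t$, the initial states and the controls, such that
\begin{multline}\label{stab}
|J(t,\zeta;c)-J(t,\zeta';c')|^2\\
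\le L^2\Big(|\zeta-\zeta'|^2+\E\Big[\int_t^T(|\Delta v_s|^2+|\Delta\xi_s|^2)
\dd s+|\Delta\xi_T|^2\,\Big|\,\F_t\Big]\Big).
\end{multline}
Thus two costs agree on any event of $\F_t$ on which their data agree.

We quote two results. The first is from \cite{PP} and \cite[Section 2]{EPQ}.

\begin{lemma}[Lipschitz BSDEs]\label{l:bsde}
Let $g(r,y,z)$ be progressively measurable and $C_0$-Lipschitz in $(y,z)$,
with $\E\int_t^s|g(r,0,0)|^2\dd r<\infty$, and let $\vartheta\in L^2(\F_s)$.
The equation $\mathrm{d}y_r=-g(r,y_r,z_r)\dd r+z_r\dd W_r$, $y_s=\vartheta$,
has a unique adapted solution on $[t,s]$ with
$\E[\sup|y|^2+\int_t^s|z|^2\dd r]<\infty$. The value $y_t$ is nondecreasing in
$\vartheta$. For a second pair $(g',\vartheta')$,
\[
|y_t-y'_t|^2\le C\,\E\Big[|\vartheta-\vartheta'|^2
+\int_t^s|(g-g')(r,y'_r,z'_r)|^2\dd r\,\Big|\,\F_t\Big].
\]
\end{lemma}

We say that $\varphi$ \emph{touches $w$ from above} at a point if $\varphi$ is
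$C^{1,2}$ and $\varphi\ge w$ near the point, with equality at the point.
Touching from below is defined in the same way.

\begin{lemma}[Crandall--Ishii]\label{l:ci}
Let $V_1,V_2$ be continuous on $(0,T)\times\R^n$ and let $\alpha,\beta>0$.
Suppose that
\begin{equation}\label{double}
V_1(t,x)-V_2(s,y)-\tfrac\alpha2|x-y|^2-\tfrac\beta2|t-s|^2
\end{equation}
has a local maximum at $(t,x,s,y)$. Put $q=\beta(t-s)$ and
$p=\alpha(x-y)^\top$. There are symmetric matrices $P,Q$ such that
\begin{equation}\label{matrix}
\langle Pe,e\rangle-\langle Qe',e'\rangle\le3\alpha|e-e'|^2
\qquad(e,e'\in\R^n)
\end{equation}
and the following holds. The triple $(q,p,P)$ is a limit of triples
$(\partial_t\varphi_j,D\varphi_j,D^2\varphi_j)(t_j,x_j)$, where $\varphi_j$
touches $V_1$ from above at $(t_j,x_j)\to(t,x)$. The triple $(q,p,Q)$ is such
a limit for functions touching $V_2$ from below at points tending to $(s,y)$.
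\end{lemma}

This is \cite[Theorem 3.2]{CIL} in $\R^{1+n}$, with parameter $1/\alpha$ and
with only the spatial blocks of the matrices retained.

\section{Dynamic Programming Principle}\label{s:dpp}

\begin{definition}[Backward semigroup \cite{P97}]
For $t\le s\le T$ and $\vartheta\in L^2(\F_s)$, let
$\mathcal G^{t,x;c}_{t,s}[\vartheta]$ be the value $Y_t$ obtained by solving
\eqref{sys} on $[t,s]$ with the terminal condition $Y_s=\vartheta$.
\end{definition}

This map is nondecreasing and $L^2$-continuous in $\vartheta$ (see the
Appendix). By uniqueness, the solution of \eqref{sys} on $[t,T]$ satisfies
$Y_s=J(s,X_s;c)$ and $J(t,x;c)=\mathcal G^{t,x;c}_{t,s}[Y_s]$.

Let $A=U\times\R^m_+$, and let $\mathcal A_t$ be the set of bounded
$(\F^t_s)$-progressive processes $a=(v,\eta)$ on $[t,T]$ with values in $A$.
We identify $a$ with the control $(v,\int_t^\cdot\eta_r\dd r)$. The
corresponding solution is $(\F^t_s)$-adapted, so $J(t,x;a)$ is a number, and
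$X$ and $Y$ are continuous.

\begin{lemma}\label{l:red}
We have $u(t,x)=\inf_{a\in\mathcal A_t}J(t,x;a)$. Hence $u$ is deterministic,
and $u(t,\cdot)$ is either identically $-\infty$ or finite and $L$-Lipschitz.
\end{lemma}

\begin{proof}
Let $I$ be the infimum on the right. We must show that $J(t,x;c)\ge I$ a.s.\
for all $c\in\mathcal U$. By \eqref{stab} this holds for the controls
$\sum_j\mathbf 1_{B_j}a^j$, where $(B_j)$ is a finite partition of $\Omega$ in
$\F_t$ and $a^j\in\mathcal A_t$.

These sums are dense in $L^2(\mathrm{d}s\otimes\mathrm{d}\mathbb P)$ among
the square-integrable progressive $A$-valued processes. Indeed, if all values
in $\R^{k+m}$ are allowed, they form a linear space. It contains the processes
$e\mathbf 1_{B\cap B'}\mathbf 1_{(r,r']}$ with $e\in\R^{k+m}$, $B\in\F_t$ and
$B'\in\F^t_r$, so it is dense, because $\F_r=\F_t\vee\F^t_r$. Composition with
a Borel nearest-point map onto $A$ preserves the form of the sums and at most
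doubles the error. By \eqref{stab}, therefore, $J(t,x;c)\ge I$ whenever $\xi$
has a square-integrable density.

For general $\xi$ we may assume that $\xi_s=0$ for $s\le t$. The average
$\xi^N_s=N\int_{s-1/N}^s\xi_r\dd r$ has the square-integrable density
$N(\xi_s-\xi_{s-1/N})\ge0$. By left continuity $\xi^N_s\to\xi_s$ for every
$s\le T$, and $0\le\xi^N_s\le\xi_T$. Dominated convergence and \eqref{stab}
give $J(t,x;c)\ge I$. The Lipschitz bound also follows from \eqref{stab}.
\end{proof}

\begin{lemma}[DPP]\label{l:dpp}
Let $t\le s\le T$ and suppose that $u(s,\cdot)$ is finite. For every
$c\in\mathcal U$ the solution of \eqref{sys} satisfies
\begin{equation}\label{above}
Y_s\ge u(s,X_s)\quad\text{a.s.}
\end{equation}
Moreover,
\begin{equation}\label{dpp}
u(t,x)=\essinf_{c\in\mathcal U}\mathcal G^{t,x;c}_{t,s}[u(s,X_s)].
\end{equation}
\end{lemma}

\begin{proof}
Fix $c$ and $\eps>0$. Choose a finite partition $(B_j)$ in $\F_s$ and
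$\zeta=\sum_jx_j\mathbf 1_{B_j}$ with $\|X_s-\zeta\|_{L^2}\le\eps$. On $B_j$,
\[
Y_s=J(s,X_s;c)\ge J(s,x_j;c)-L|X_s-\zeta|\ge u(s,X_s)-2L|X_s-\zeta|.
\]
Letting $\eps\to0$ gives \eqref{above}.

Next choose $a^j\in\mathcal A_s$ with $J(s,x_j;a^j)\le u(s,x_j)+\eps$. Let
$c'$ follow $c$ up to time $s$, and then follow $a^j$ on $B_j$. By
\eqref{stab}, $J(s,X_s;c')\le u(s,X_s)+2L|X_s-\zeta|+\eps$. Hence
\[
u(t,x)\le J(t,x;c')\le
\mathcal G^{t,x;c}_{t,s}\big[u(s,X_s)+2L|X_s-\zeta|+\eps\big].
\]
Let $\eps\to0$ and use \eqref{above} to obtain
$u(t,x)\le\mathcal G^{t,x;c}_{t,s}[u(s,X_s)]\le J(t,x;c)$. Taking the
essential infimum over $c$ proves \eqref{dpp}.
\end{proof}

For $a=(v,\eta)\in A$ and $\varphi\in C^{1,2}$ define
\begin{align*}
F^a\varphi={}&\partial_t\varphi+\tfrac12\Tr(\sigma\sigma^\top D^2\varphi)
+D\varphi\,b+f(t,x,\varphi,D\varphi\,\sigma,v)\\
&+(D\varphi\,G+K)\eta .
\end{align*}
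The left side of \eqref{hjb}, evaluated on $\varphi$ at a point, is
nonnegative if and only if $F^a\varphi\ge0$ there for all $a\in A$.

\begin{lemma}\label{l:id}
Let $a\in\mathcal A_t$, and let $(X,Y,Z)$ solve \eqref{sys} on $[t,s]$ with
any terminal value $Y_s\in L^2(\F_s)$. Let $\varphi\in C^{1,2}$ be bounded with
bounded derivatives. There is a positive process $\Gamma$ such that, for every
stopping time $\tau\in[t,s]$,
\begin{equation}\label{id}
\E Y_t-\varphi(t,x)=\E\Big[\Gamma_\tau\big(Y_\tau-\varphi(\tau,X_\tau)\big)
+\int_t^\tau\Gamma_rF^{a_r}\varphi(r,X_r)\dd r\Big].
\end{equation}
With $C$ depending only on $C_0$ and $T$, it satisfies
\begin{equation}\label{gamma}
\E\Gamma_\tau\ge e^{-C_0T},\qquad
\E\sup_{t\le r\le s}|\Gamma_r-1|^2\le C(s-t).
\end{equation}
\end{lemma}

\begin{proof}
Put $y_r=Y_r-\varphi(r,X_r)$ and $z_r=Z_r-D\varphi(r,X_r)\sigma(r,X_r,v_r)$.
Difference quotients of $f$ give progressive processes $\mu,\nu$, bounded by
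$C_0$, such that
\[
f(r,X_r,Y_r,Z_r,v_r)-f(r,X_r,Y_r-y_r,Z_r-z_r,v_r)=\mu_ry_r+\nu_r\cdot z_r.
\]
Let $\mathrm{d}\Gamma=\Gamma(\mu\dd r+\nu\dd W)$ with $\Gamma_t=1$. This
stochastic exponential satisfies \eqref{gamma}. It\^o's formula gives
\[
\mathrm{d}(\Gamma y)=-\Gamma F^{a_r}\varphi(r,X_r)\dd r+\Gamma(z+y\nu)\dd W.
\]
The last term is a martingale by the Burkholder--Davis--Gundy and
Cauchy--Schwarz inequalities. Taking expectations gives \eqref{id}.
\end{proof}

For a constant control $a\in A$ we also use the standard SDE estimate
\begin{equation}\label{mom}
\E\sup_{t\le r\le s}|X_r-x|^\ell\le C_{x,a,\ell}\,(s-t)^{\ell/2}
\qquad(\ell\ge2).
\end{equation}
Define $\bar u(t,\cdot)=u(t,\cdot)$ for $t<T$, and $\bar u(T,\cdot)=\hat\Phi$.

\begin{lemma}\label{l:cont}
Under \emph{(B)}, the function $\bar u$ is finite and continuous on
$[0,T]\times\R^n$. It is bounded if $\Phi$ and $f_0$ are bounded.
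\end{lemma}

\begin{proof}
\emph{Bounds.} With $\varphi=0$ and $\tau=T$, identity \eqref{id} reads
\[
J(t,x;a)=\E\Big[\Gamma_T\Phi(X_T)
+\int_t^T\Gamma_r\big(f_0(r,X_r,v_r)+K\eta_r\big)\dd r\Big].
\]
Thus $u\ge\bar u\ge-M$ for a constant $M$. A constant control $(v,0)$ shows
that $\sup_tu(t,x)<\infty$, and that $u$ is bounded if $\Phi$ and $f_0$ are.
Each $\bar u(t,\cdot)$ is $L$-Lipschitz, so it remains to prove continuity in
time. Fix $x$ and $t<s\le T$. Below, $C$ may depend on $x$ but not on $t$ or
$s$.

\emph{Upper estimate.} Apply \eqref{id} with a constant control $(v,0)$, the
terminal value $u(s,X_s)$, the constant function $\varphi=u(s,x)$ and
$\tau=s$. By \eqref{dpp}, \eqref{gamma} and \eqref{mom},
\begin{equation}\label{up}
u(t,x)\le u(s,x)+C\sqrt{s-t}.
\end{equation}

\emph{Lower estimate.} Call $\psi$ \emph{compatible} if
$\psi(y)\le\psi(y+Gh)+Kh$ for all $y\in\R^n$ and $h\in\R^m_+$. Minima and
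mollifications of compatible functions are compatible. The function
$\bar u(s,\cdot)$ is compatible. For $s=T$ this follows from the definition of
$\hat\Phi$. For $s<T$, adding $h\mathbf 1_{(s,T]}$ to $\xi$ turns the cost
$J(s,y;c)$ into $J(s,y+Gh;c)+Kh$.

By (A3) there is $\gamma>0$ with $\gamma|Gh|\le Kh$ on $\R^m_+$, and then every
$\gamma$-Lipschitz function is compatible. Therefore
\[
g(y)=\min\Big\{\bar u(s,y),\ \max\{-M,\ \bar u(s,x)-\gamma|y-x|\}\Big\}
\]
is compatible. It is Lipschitz, $g\le u(s,\cdot)$, $g(x)=\bar u(s,x)$, and
$g=-M$ outside a ball independent of $s$. Let $\varphi$ be its mollification
at scale $\eps=\sqrt{s-t}$. Then
\[
|\varphi-g|\le C\eps,\quad |D\varphi|\le C,\quad |D^2\varphi|\le C/\eps,
\quad D\varphi\,G+K\ge0,
\]
and $\varphi=-M$ outside a fixed ball. By (B), $F^a\varphi\ge-C/\eps$
everywhere, uniformly in $a\in A$. For every control in $\mathcal A_t$,
inequality \eqref{above} gives $Y_s\ge\varphi(X_s)-C\eps$. Hence \eqref{id}
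yields $J(t,x;a)\ge\varphi(x)-C\eps-C(s-t)/\eps$. By Lemma \ref{l:red},
\begin{equation}\label{low}
u(t,x)\ge\bar u(s,x)-C\sqrt{s-t}.
\end{equation}

Estimates \eqref{up} and \eqref{low} give continuity on $[0,T)$. For each
$h\in\R^m_+$, compatibility and \eqref{up} at the point $x+Gh$ give
\[
\limsup_{t\uparrow T}u(t,x)\le\Phi(x+Gh)+Kh.
\]
With \eqref{low}, this shows that $u(t,x)\to\hat\Phi(x)$ as $t\uparrow T$.
\end{proof}

\begin{definition}
A continuous function $w$ is a \emph{viscosity subsolution} of \eqref{hjb} if
the left side of \eqref{hjb}, evaluated on $\varphi$ at $(t,x)$, is $\ge0$
whenever $\varphi$ touches $w$ from above at $(t,x)\in(0,T)\times\R^n$. It is
a \emph{supersolution} if that expression is $\le0$ whenever $\varphi$ touches
$w$ from below. A \emph{viscosity solution} has both properties.
\end{definition}

\begin{theorem}[Existence]\label{t:ex}
Assume \emph{(A1)--(A3)}. If $u$ is finite and continuous on
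$[0,T)\times\R^n$, in particular if \emph{(B)} holds, then $u$ is a viscosity
solution of \eqref{hjb}.
\end{theorem}

\begin{proof}
Test functions matter only near the touching point, so we cut them off to have
compact support before applying \eqref{id}.

\emph{Subsolution.} Let $\varphi$ touch $u$ from above at $(t,x)$. Since $u$
is Lipschitz in space, $(u-\varphi)(s,y)\le C|y-x|^4$ for all $y$ and all $s$
close to $t$. Apply \eqref{id} with a constant control $a\in A$, the terminal
value $u(s,X_s)$ and $\tau=s$. Its left side is nonnegative by \eqref{dpp}, so
\[
0\le C\,\E\big[\Gamma_s|X_s-x|^4\big]
+\E\int_t^s\Gamma_rF^a\varphi(r,X_r)\dd r.
\]
The function $F^a\varphi$ is continuous and grows at most linearly. By
\eqref{gamma} and \eqref{mom}, the right side equals
$(s-t)F^a\varphi(t,x)+o(s-t)$ as $s\downarrow t$. Thus $F^a\varphi(t,x)\ge0$
for every $a\in A$.

\emph{Supersolution.} Let $\varphi$ touch $u$ from below at $(t,x)$, and
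suppose that the left side of \eqref{hjb} is positive there. Subtract
$|r-t|^2+|y-x|^4$ from $\varphi(r,y)$, which does not change that expression
at $(t,x)$. For a small $\rho\in(0,\min\{1,T-t\})$, on the cylinder
$t\le r\le t+\rho$, $|y-x|\le\rho$ we then have
\[
F^a\varphi\ge0\ \text{ for all }a\in A,\qquad
u-\varphi\ge|r-t|^2+|y-x|^4 .
\]
Take any $a\in\mathcal A_t$. Let $\tau$ be the first time $r$ at which
$r=t+\rho$ or $|X_r-x|=\rho$. Since $X$, $Y$ and $u$ are continuous,
\eqref{above} holds a.s.\ at all times in $[t,t+\rho]$ simultaneously. Hence
\[
Y_\tau\ge u(\tau,X_\tau)\ge\varphi(\tau,X_\tau)+\rho^4.
\]
Now \eqref{id} gives $J(t,x;a)\ge u(t,x)+\rho^4e^{-C_0T}$ for every
$a\in\mathcal A_t$. This contradicts Lemma \ref{l:red}.
\end{proof}

\begin{theorem}[Uniqueness]\label{t:un}
Assume \emph{(A1)--(A3)} and that $f_0$ is bounded below. Let $w_1$ be a
subsolution and $w_2$ a supersolution of \eqref{hjb}, both bounded and
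continuous on $[0,T]\times\R^n$. If $w_1(T,\cdot)\le w_2(T,\cdot)$, then
$w_1\le w_2$. In particular, there is at most one bounded continuous viscosity
solution with a given terminal value.
\end{theorem}

\begin{proof}
Let $|w_1|\le M$ and $0<\eps<e^{-M-1}$. The constants $C$ below do not depend
on $\eps$, $\delta$, $\alpha$ or $\beta$.

\emph{Step 1: making the constraint strict.} The map
$\theta(r)=r+\eps e^{-r}$ has positive derivative on $(-M-1,\infty)$. So a
function touching $w=\theta(w_1)$ from above is locally $\theta(\varphi)$,
where $\varphi$ touches $w_1$ from above. Fix $a=(v,\eta)\in A$. At the
touching point put $\kappa=\eps e^{-\varphi}$ and $z=D\varphi\,\sigma$, so that
$\theta'=1-\kappa$ and $\theta''=\kappa$. Omitting the arguments $t,x,v$ of
$f$, the chain rule gives
\begin{align*}
F^a[\theta(\varphi)]={}&(1-\kappa)F^a\varphi+\kappa K\eta+\tfrac\kappa2|z|^2\\
&+\big[f(\varphi+\kappa,(1-\kappa)z)-f(\varphi,z)\big]+\kappa f(\varphi,z).
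\end{align*}
The second line is at least $-C\kappa(1+|z|)$, because $f$ is Lipschitz and
$f_0$ is bounded below. Also $F^a\varphi\ge0$, and $\frac12|z|^2-C|z|$ is
bounded below. Hence $F^a[\theta(\varphi)]\ge\kappa(K\eta-C)$. Take $\eta=0$,
and then let each component of $\eta$ tend to infinity. In the viscosity
sense, we obtain
\begin{equation}\label{strict}
\partial_tw+H(t,x,w,Dw,D^2w)\ge-C\eps,\qquad Dw\,G+K\ge\eps e^{-M}K.
\end{equation}

\emph{Step 2: monotonicity and localization.} Put $\lambda=C_0+1$ and
$\chi(x)=\log(1+|x|^2)$. For $0<\delta<\eps$ let
\[
V_1=e^{\lambda t}w-\delta\big(\chi(x)+1/t\big),\qquad V_2=e^{\lambda t}w_2.
\]
Multiplying the unknown by $e^{\lambda t}$ replaces $K$ by $e^{\lambda t}K$.
It replaces $H$ by the Hamiltonian $\tilde H$ built from
\[
\tilde f(t,x,r,z,v)=e^{\lambda t}f(t,x,e^{-\lambda t}r,e^{-\lambda t}z,v)
-\lambda r .
\]
The function $\tilde H+r$ is nonincreasing in $r$. The quantities
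$(1+|x|)|D\chi|$ and $(1+|x|)^2|D^2\chi|$ are bounded, and $b,\sigma$ grow at
most linearly. So the derivatives of $\delta\chi$ change $\tilde H$ by at most
$C\delta$. Moreover $V_1\le e^{\lambda t}w$ and $\partial_t(-\delta/t)>0$. For
all sufficiently small $\delta$, \eqref{strict} therefore gives, in the
viscosity sense,
\begin{equation}\label{V1}
\begin{aligned}
\partial_tV_1+\tilde H(t,x,V_1,DV_1,D^2V_1)&\ge-C\eps,\\
DV_1\,G+e^{\lambda t}K&\ge\tfrac12\eps e^{-M}K.
\end{aligned}
\end{equation}

The function $V_1-V_2$ attains its maximum $\Lambda$ on $(0,T]\times\R^n$. It
suffices to prove $\Lambda\le C\eps$. Indeed, since $w_1\le w$, letting
$\delta\to0$ and then $\eps\to0$ gives $w_1\le w_2$ for $t>0$, and continuity
covers $t=0$. The bound is clear if $\Lambda\le0$ or if the maximum is attained
at $t=T$. Assume that neither is the case.

\emph{Step 3: doubling the variables.} For $\alpha,\beta\ge1$, let $(t,x,s,y)$
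maximize \eqref{double} over $t\in(0,T]$, $s\in[0,T]$ and $x,y\in\R^n$. The
maximum is at least $\Lambda$. Since $V_2$ is bounded, $(t,x)$ stays in a
compact subset of $(0,T]\times\R^n$. Also
\[
\tfrac\alpha2|x-y|^2+\tfrac\beta2|t-s|^2\le V_1(t,x)-V_2(s,y)-\Lambda
\le V_2(t,x)-V_2(s,y).
\]
The right side is bounded, so $|x-y|+|t-s|\to0$ as $\alpha,\beta\to\infty$. By
continuity of $V_2$, all three expressions then tend to $0$. Thus
$\alpha|x-y|^2\to0$, and every limit point of $(t,x)$ maximizes $V_1-V_2$. In
particular $0<t,s<T$ for large $\alpha,\beta$.

Take $q,p,P,Q$ from Lemma \ref{l:ci}. The viscosity inequalities pass to the
limiting triples by continuity. The second inequality in \eqref{V1} shows that
all components of $pG+e^{\lambda s}K$ are positive when $\beta$ is large. The
supersolution property of $V_2$ and \eqref{V1} thus give
\[
q+\tilde H(s,y,V_2(s,y),p,Q)\le0,\qquad
q+\tilde H(t,x,V_1(t,x),p,P)\ge-C\eps .
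\]
Put $r=V_2(s,y)$, so that $V_1(t,x)\ge r+\Lambda$. Write $b,\sigma$ for the
values at $(t,x,v)$ and $b',\sigma'$ for those at $(s,y,v)$. Subtract the two
inequalities. Use the monotonicity of $\tilde H+r$, and apply \eqref{matrix}
to the columns of $\sigma$ and $\sigma'$. This yields
\begin{align*}
\Lambda-C\eps&\le\tilde H(t,x,r,p,P)-\tilde H(s,y,r,p,Q)\\
&\le\max_{v\in U}\Big\{\tfrac{3\alpha}2|\sigma-\sigma'|^2+|p|\,|b-b'|\\
&\hspace{5em}+|\tilde f(t,x,r,p\sigma,v)-\tilde f(s,y,r,p\sigma',v)|\Big\}\\
&\le C\big(\alpha|x-y|^2+|x-y|\big)+o(1).
\end{align*}
The term $o(1)$ comes from replacing $s$ by $t$ in the coefficients. It tends
to $0$ as $\beta\to\infty$ with $\alpha$ fixed, because $|t-s|\to0$ and all
arguments stay in a compact set. Letting $\beta\to\infty$ and then
$\alpha\to\infty$ gives $\Lambda\le C\eps$.
\end{proof}

Lemmas \ref{l:dpp} and \ref{l:cont} and Theorems \ref{t:ex} and \ref{t:un}
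together prove the characterization.

\begin{theorem}\label{t:main}
Assume \emph{(A1)--(A3)} and that $\Phi$ and $f_0$ are bounded. Then $u$ is
finite and satisfies the DPP \eqref{dpp}, and $\bar u$ is the unique bounded
continuous viscosity solution of \eqref{hjb} with terminal value $\hat\Phi$.
The function $u$ itself is continuous on $[0,T]\times\R^n$ if and only if
$\Phi=\hat\Phi$, and in that case $u=\bar u$.
\end{theorem}

\section{Examples}\label{s:ex}

The following examples show why \cite[Theorem 20]{Z} needs correction.

\begin{example}
Let $n=m=1$, $b=\sigma=f=0$ and $G=K=1$. The cost is
$\E[\Phi(x+h)+h\mid\F_t]$ with $h=\xi_T-\xi_t$. Hence $u(t,\cdot)=\hat\Phi$ for
$t<T$.

If $\Phi(x)=-2x$, then (A1)--(A3) of \cite{Z} hold, but $u=-\infty$ for $t<T$.
If $\Phi(x)=2\sin x$, then all of (A1)--(A5) of \cite{Z} hold, but
\[
u(t,\pi)\le\Phi(3\pi/2)+\pi/2=\pi/2-2<0=u(T,\pi)\qquad(t<T).
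\]
So the face-lift is needed even for bounded data.
\end{example}

\begin{example}
Assumption (B) in Lemma \ref{l:cont} cannot be replaced by the conditions that
$u$ is finite and $\Phi=\hat\Phi$. Let $n=2$, $m=1$, $\sigma=0$, $f=0$, and
\[
b(x)=(0,x_1)^\top,\quad G=(1,0)^\top,\quad K=1,\quad
\Phi(x)=-x_1+\sin x_2 .
\]
Then $\hat\Phi=\Phi$, and the cost is $-x_1+\E[\sin X^{(2)}_T\mid\F_t]$. For
$t<T$, an initial jump of size $h\ge0$ gives $X^{(2)}_T=x_2+(x_1+h)(T-t)$, and
$h$ can be chosen to make the sine equal to $-1$. Hence $u(t,x)=-x_1-1$ for all
$t<T$, and $u=\bar u$ is discontinuous at time $T$.
\end{example}

\appendix

\section{Estimates for the Controlled Forward-Backward System}

\begin{lemma}
Under \emph{(A1)--(A3)}, system \eqref{sys} has a unique square-integrable
solution for each $c\in\mathcal U$ and each initial state in $L^2(\F_t)$. The
backward semigroup is nondecreasing and $L^2$-continuous, and \eqref{stab}
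holds.
\end{lemma}

\begin{proof}
We may assume that $\xi_t=0$. Put $\bar X=X-G\xi$ and, as in \cite{Z},
$\bar Y=Y+K\xi$. The system becomes
\begin{align*}
\mathrm{d}\bar X_s&=b(s,\bar X_s+G\xi_s,v_s)\dd s
+\sigma(s,\bar X_s+G\xi_s,v_s)\dd W_s,\\
\mathrm{d}\bar Y_s&=-f(s,X_s,\bar Y_s-K\xi_s,Z_s,v_s)\dd s+Z_s\dd W_s,
\end{align*}
with $\bar X_t=\zeta$ and $\bar Y_T=\Phi(X_T)+K\xi_T$. This is a Lipschitz SDE
followed by a Lipschitz BSDE. Lemma \ref{l:bsde} gives solvability and the
properties of the semigroup.

For two sets of data, let $R$ be the quantity in parentheses in \eqref{stab}.
It\^o's isometry and Gronwall's lemma give
$\E[|\bar X_s-\bar X'_s|^2\mid\F_t]\le CR$ for $t\le s\le T$. The two terminal
values differ by at most $C(|\bar X_T-\bar X'_T|+|\Delta\xi_T|)$. The two
generators differ by at most
$C(|\bar X_s-\bar X'_s|+|\Delta\xi_s|+|\Delta v_s|)$. Since $\bar Y_t=Y_t$,
the estimate in Lemma \ref{l:bsde} gives \eqref{stab}.
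\end{proof}

\end{document}
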